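\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}

\title{\LARGE \bf Faster Dynamic Search for Reset Control with Dominated Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Managing a water tank that must be emptied at least once every $k$ days is a stochastic control problem with resets to a single state. The Binary Dynamic Search (BiDS) algorithm of Mintz, Shen, and Aswani solves such problems to $L$ bits using about $kL$ exact one-stage Bellman backups, and Newton's method lowers this to order $kL/\log L$. This paper considers models whose transition laws have densities at most $N$ with respect to a known probability measure, which includes every model with $N$ states. For $L\geq\Lambda=\log(2Nk)$, we develop a randomized algorithm that always attains the accuracy of BiDS and uses $O(k\sqrt{L\Lambda}+L/\log(2L/\Lambda))$ backups in expectation. A deterministic version has $kL^{2/3}\Lambda^{1/3}$ as its first term. We also prove lower bounds for algorithms that access the model through backups, when $k\geq3$ and $L$ exceeds a constant times $\log^2k$. On three-state models the randomized bound is optimal within a factor $O(\sqrt{\log k})$. Without the density assumption, no deterministic algorithm improves on BiDS by more than a logarithmic factor in the worst case over measurable models.
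\end{abstract}

\section{INTRODUCTION}

Households with an intermittent water supply keep water in tanks, where it deteriorates and must periodically be discarded. Mintz, Shen, and Aswani \cite{mintz} placed this problem in a class of discounted stochastic control problems in which the controller may reset the system to a fixed state, and must do so at least once every $k$ steps. Their Binary Dynamic Search (BiDS) algorithm guesses the value of the reset state, checks the guess with a backward \emph{sweep} of $k$ one-stage \emph{backups}, and bisects. Their main theorem states that BiDS stops with a value function that is uniformly within $\epsilon$ of optimal. If the initial search interval has length $2^L\epsilon$, this takes about $kL$ backups.

In this paper, we obtain the same accuracy with asymptotically fewer backups. As in \cite{mintz}, backups are assumed exact. We also assume that all transition laws have densities at most $N$ with respect to a known probability measure, and that $L\geq\Lambda=\log(2Nk)$. Our Kink Dynamic Search (KiDS) algorithm always returns an $\epsilon$-accurate value function and an $\epsilon$-optimal policy, and its expected number of backups is
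\begin{equation}\label{eq:main}
O\Big(k\sqrt{L\Lambda}+\frac{L}{\log(2L/\Lambda)}\Big).
\end{equation}
For $k\geq\sqrt L$, this is the work of $O(\sqrt{L\Lambda})$ sweeps instead of $L$. The idea is that a point where the value function bends, as a function of the guess, can be located to many bits by recomputing mostly nearby stages. Testing this point with full sweeps either gains all of those bits or discards part of the curvature. Once little curvature remains, interpolation is very accurate.

Our second contribution is a pair of lower bounds for algorithms that access the model through backups, valid for $k\geq3$ and $L\geq C\log^2k$. Three-state models require $\Omega(k\sqrt L+L/\log L)$ backups, so the square root in (\ref{eq:main}) is the correct power. Measurable models without the density bound require $\Omega(kL/\log(kL))$ backups from deterministic algorithms, whereas with the bound a deterministic version of KiDS has first term $kL^{2/3}\Lambda^{1/3}$.

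\subsection{Control with Resets}

Lee et al.\ \cite{lee} gave conditions under which inventory problems with resets have optimal threshold policies, and they computed these policies with BiDS. Bisection on the value of a state that meets every cycle was used earlier for simple stochastic games \cite{auger}. In these methods, each guess is checked by solving the whole acyclic problem again.

\subsection{Root Finding and Parametric Search}

The equation solved by BiDS is concave, so the Newton--Dinkelbach method applies \cite{dinkelbach,radzik}. Wang, Chen, and Xia \cite{wang} recently showed that, for fixed slope bounds, the best deterministic error after $n$ evaluations of a monotone concave function and its slope is $\exp(-n\log n+O(n))$, and that Newton's method attains it. This corresponds to order $kL/\log L$ backups when each evaluation is a sweep. KiDS gets past this limit by using partial sweeps. For $L\geq\Lambda^2$, the ratio of $kL/\log L$ to (\ref{eq:main}) has order $\min\{k,\sqrt{L/\Lambda}/\log L\}$.

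Several of our ingredients have precedents. Testing the breakpoints of intermediate computations is the principle of Megiddo's parametric search \cite{megiddo}, which needs finitely many breakpoints and computes them exactly. Choosing the test point at random comes from selection algorithms \cite{hoare,matousek}. The tradeoff between progress in slope and progress in position underlies the analysis of Newton's method \cite{radzik,wang}, and our schedule of recomputations resembles that of on-line multiplication \cite{fischer}. The new step is a geometric weighting of the stages that makes a random breakpoint cheap to approximate.

\subsection{Oracle Lower Bounds}

Nested families of convex functions \cite{braun} and the hiding of information in the terms of a sum \cite{woodworth} are standard tools, and our $k\sqrt L$ bound combines them. The $L/\log L$ term adapts the idea in \cite{wang} of dividing a change of slope into equal shares.

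\subsection{Outline}

Sect.~\ref{sec:model} describes the model and our assumption. Sect.~\ref{sec:alg} develops KiDS and proves the main theorem, with a corollary on exact solution of finite models. Sect.~\ref{sec:lower} proves the lower bounds.

\section{Description of Reset Control Model}\label{sec:model}

This section recalls the problem and the recursion of \cite{mintz}, and then states our assumption. Logarithms are in base 2, $\|\cdot\|$ is the supremum norm, and all implied constants are absolute. The \emph{slopes} of a function on an interval are its difference quotients there. Its \emph{chord} on the interval is the affine function that agrees with it at both endpoints.

\subsection{Stochastic Optimal Control Formulation}

At time $n$ the system has state $x_n\in\X$ and age $t_n\leq k$. The controller chooses $r_n\in\{0,1\}$, and must choose $r_n=1$ at age $k$. Put $(\xi_n,\tau_n)=(x_n,t_n)$ if $r_n=0$, and $(\xi_n,\tau_n)=(\zeta,0)$ if $r_n=1$. The controller then chooses $u_n\in\mathcal U(\xi_n,\tau_n)$, and
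\[
x_{n+1}=h(\xi_n,\tau_n,u_n,w_n),\qquad t_{n+1}=\tau_n+1,
\]
where the $w_n$ are i.i.d. For $\gamma\in[0,1)$, the objective is
\[
\E\sum_{n\geq0}\gamma^n\big(g(\xi_n,\tau_n,u_n,w_n)+r_ns(x_n,t_n,w_n)\big),
\]
with $g,s\geq0$ and $s(\zeta,\cdot,\cdot)=0$. Let $J(x,t)$ be the optimal cost, $J_0=J(\zeta,0)$, and $\bar s(x,t)=\E s(x,t,w)$. As is implicit in \cite{mintz}, we take all minima to be attained by measurable controls, and we take $\bar s$ and
\[
\overline J=\tfrac1{1-\gamma}\min_u\E\big[g(\zeta,0,u,w)+\gamma\bar s(h(\zeta,0,u,w),1)\big]
\]
to be finite. Continuity of the costs is not needed.

A \emph{backup} at age $t\in\{1,\ldots,k-1\}$ with parameter $v\in\mathbb R$ maps a function $f$ on $\X$ to
\begin{multline}\label{eq:backup}
(T_t^vf)(x)=\min\Big\{v+\bar s(x,t),\\
\min_u\E\big[g(x,t,u,w)+\gamma f(h(x,t,u,w))\big]\Big\}.
\end{multline}
At age 0 it maps $f$ to the constant function
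\[
T_0^vf=\min_u\E\big[g(\zeta,0,u,w)+\gamma f(h(\zeta,0,u,w))\big].
\]
A \emph{sweep} starts from $V(\cdot,k,v)=v+\bar s(\cdot,k)$, computes $V(\cdot,t,v)=T_t^vV(\cdot,t+1,v)$ for $t=k-1,\ldots,1$, and ends with $\Upsilon(v)=T_0^vV(\cdot,1,v)$. For the final output only, $V(\cdot,0,v)$ is defined by the right side of (\ref{eq:backup}) with $t=0$ and $f=V(\cdot,1,v)$.

We use the following facts from \cite[Propositions 2 and 3, and the proof of Theorem 1]{mintz}:
\begin{equation}\label{eq:known}
V(\cdot,\cdot,J_0)=J,\qquad\Upsilon(J_0)=J_0\in[0,\overline J].
\end{equation}
BiDS bisects $[0,\overline J]$ to find this fixed point. We set $L=\log(\overline J/\epsilon)$.

\subsection{Dominated Transitions}

\begin{assumption}\label{as:dom}
A probability measure $\mu$ on $\X$ and a number $N\geq1$ are given such that $\mathbb P(h(x,t,u,w)\in B)\leq N\mu(B)$ for all admissible $(x,t,u)$ and all measurable $B$.
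\end{assumption}

For finite $\X$ this holds with $N=|\X|$, whatever the control sets. It also holds for the inventory models analyzed in \cite{lee}, where $h=(x+u-w)^+$, the capacity is $c_{\max}$, and demand has a density bounded by $P$. There each transition law is at most a unit mass at 0 plus $P$ times Lebesgue measure on $[0,c_{\max}]$, so $N=1+Pc_{\max}$. The demand distribution in the numerical example of \cite{mintz} has an atom, and that example is covered only after its state is discretized.

Apart from backups and scalar arithmetic, KiDS forms linear combinations of two functions and integrates against $\mu$. It does so $O(1)$ times per backup, so we count only backups. Arithmetic is exact.

\begin{proposition}\label{prop:basic}
The functions $V(x,t,\cdot)$ and $\Upsilon$ are concave with slopes in $[\gamma^k,1]$, and the slopes of $\Upsilon$ are at most $\gamma$. The numbers $v-\Upsilon(v)$ and $v-J_0$ have the same sign, and
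\begin{equation}\label{eq:resid}
|v-J_0|\leq|v-\Upsilon(v)|/(1-\gamma).
\end{equation}
Under Assumption \ref{as:dom}, any composition $T$ of one or more backups satisfies
\begin{equation}\label{eq:lip}
\|Tf-Tf'\|\leq\min\Big\{\|f-f'\|,\ N\!\int|f-f'|\,d\mu\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Expectations and minima preserve concavity and bounds on slopes. By backward induction, $V(x,t,\cdot)$ is concave with slopes in $[\gamma^{k-t},1]$, and $\Upsilon$ is concave with slopes in $[\gamma^k,\gamma]$. Hence $v-\Upsilon(v)$ has slopes at least $1-\gamma$, and it vanishes at $J_0$.

For one backup, the left side of (\ref{eq:lip}) is at most $\sup_{x,u}\E|f-f'|(h(x,t,u,w))$, which gives both bounds. By the first bound, further backups do not increase the distance.
\end{proof}

\section{KiDS Algorithm}\label{sec:alg}

In this section, we first give a scalar search for a point that splits the curvature of a concave function. We then show how to run this search with partial sweeps, and finally use it to find $J_0$. Assumption \ref{as:dom} holds throughout. Given $\rho\geq1$, to be chosen later, set
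\begin{equation}\label{eq:par}
\begin{gathered}
\Lambda=\log(2Nk),\quad\lambda=2^{-\rho}/4,\quad\delta=1/(8\sqrt\rho),\\
R=\min\Big\{k,\Big\lceil\frac{\rho}{\log2\rho}\Big\rceil\Big\},\quad K=\frac{8NR}{\delta}\,2^{\rho\Lambda/R}.
\end{gathered}
\end{equation}

\subsection{Splitting a Concave Function}

Algorithm \ref{alg:split} works on an interval $I$ with approximate values $\hat\psi$ of a concave function $\psi$. Each pass through its loop is a \emph{step}. A step uses at most six values, all at points of the current interval $H$.

\begin{algorithm}[t]
\caption{Split}\label{alg:split}
\begin{algorithmic}[1]
\State initialize $H=[a,b]\gets I$, $\alpha\gets2$, $\beta\gets2$
\While{$|H|>\lambda|I|$ and $\min\{\alpha,\beta\}>1$}
\State set $y\gets(\hat\psi(b)-\hat\psi(a)+\beta a+\alpha b)/(\alpha+\beta)$
\State project $y$ onto $H$, and set $\Delta\gets\delta|H|$
\If{$y-2\Delta\geq a$ and $\hat\psi(y-\Delta)\leq\hat\psi(y-2\Delta)$}
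\State set $b\gets y-\Delta$ and $\alpha\gets\alpha-\delta$
\ElsIf{$y+2\Delta\leq b$ and $\hat\psi(y+\Delta)\leq\hat\psi(y+2\Delta)$}
\State set $a\gets y+\Delta$ and $\beta\gets\beta-\delta$
\Else
\State set $H\gets H\cap[y-2\Delta,y+2\Delta]$
\EndIf
\EndWhile
\State return $z=b$ if $\alpha\leq1$, and $z=a$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
Let $\psi$ be concave on $I$ with slopes in $[-2,2]$, and suppose that in every step $|\hat\psi-\psi|\leq\delta|H|/2$ on $H$. Then Algorithm \ref{alg:split} stops after $O(\rho/\log2\rho)$ steps. Within $I$, the slopes of $\psi$ are at least $-1$ to the left of $z-\lambda|I|$ and at most $1$ to the right of $z+\lambda|I|$.
\end{lemma}

\begin{proof}
The interval $H$ always has positive length. We claim that the slopes of $\psi$ always lie in $[-\alpha,\beta]$ on $H$, are at least $-1$ to the left of $H$, and are at most $1$ to its right. This is true initially. Suppose it is true at the start of a step, and define $y^*\in H$ by
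\[
\psi(b)-\psi(a)=\beta(y^*-a)-\alpha(b-y^*).
\]
Values have error at most $\Delta/2$ and $\alpha+\beta\geq2$, so $|y-y^*|\leq\Delta/2$.

In the first branch, put $b'=y-\Delta$. The chord of $\psi$ on $[y-2\Delta,b']$ has slope at most 1, and so do all chords to the right of $b'$. Since $\psi(b')\leq\psi(a)+\beta(b'-a)$,
\begin{align*}
\psi(b)-\psi(b')&\geq(\alpha+\beta)(y^*-b')-\alpha(b-b')\\
&\geq\Delta-\alpha(b-b')\geq(\delta-\alpha)(b-b').
\end{align*}
By concavity, all slopes on $[a,b']$ are at least $\delta-\alpha$. The second branch is symmetric. In the third branch, if the left endpoint moves then the first comparison of values failed. The chord on $[y-2\Delta,y-\Delta]$ then has slope greater than $-1$, and so do all chords to its left. The right endpoint is handled in the same way, which proves the claim.

At termination, if $\alpha\leq1$ then all slopes to the left of $b$ are at least $-1$. If $\beta\leq1$ then all slopes to the right of $a$ are at most 1. Otherwise $|H|\leq\lambda|I|$. In each case $z$ has the stated property.

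Each of the first two branches occurs at most $\lceil1/\delta\rceil=O(\sqrt\rho)$ times. The third divides $|H|$ by at least $2\sqrt\rho$, so it occurs at most $\lceil(\rho+2)/\log(2\sqrt\rho)\rceil$ times.
\end{proof}

\subsection{Evaluation by Partial Sweeps}

Divide the $k$ backups of a sweep into $R$ nonempty consecutive blocks, each of size at most $d=\lceil k/R\rceil$, numbered in the order of computation. Let $F_i(v)$ be the function on $\X$ obtained after block $i$. Thus $F_0(v)=v+\bar s(\cdot,k)$ is affine in $v$, and $F_R(v)\equiv\Upsilon(v)$. The averages
\[
\varphi_i(v)=\int\big(F_i(v)-F_i(0)\big)\,d\mu
\]
are concave with slopes in $[\gamma^k,1]$.

For $I=[\underline v,\overline v]$, let $\theta_i^-(I)$ and $\theta_i^+(I)$ be the slopes of the chords of $\varphi_i$ on $[\underline v-\lambda|I|,\underline v]$ and $[\overline v,\overline v+\lambda|I|]$, respectively. Define
\[
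S_i(I)=\theta_i^-(I)-\theta_i^+(I),\qquad\Phi(I)=\sum_{i=1}^RK^{-2i}S_i(I).
\]
Four sweeps give all of these numbers. We drop the argument $I$ when it is clear. By concavity, shrinking $I$ cannot increase $\theta_i^-$ or decrease $\theta_i^+$, so it cannot increase $S_i$. Also, the slopes of $\varphi_i$ on $I$ lie in $[\theta_i^+,\theta_i^-]$. Hence on any interval $H\subseteq I$,
\begin{equation}\label{eq:chord}
0\leq\varphi_i-(\text{chord of }\varphi_i\text{ on }H)\leq S_i|H|/4.
\end{equation}

We call $K^{-2i}S_i$ the \emph{weight} of $i$. When $\Phi>0$, we call $i$ \emph{heavy} if its weight is at least $\Phi/(2R)$. The heavy indices have total weight at least $\Phi/2$. For heavy $i$, the earlier blocks have geometrically less curvature:
\begin{equation}\label{eq:decay}
S_c\leq2RK^{-2(i-c)}S_i\qquad(1\leq c<i).
\end{equation}
Put $\theta_i=(\theta_i^-+\theta_i^+)/2$. We will apply Algorithm \ref{alg:split} to
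\[
\psi_i(v)=4\big(\varphi_i(v)-\theta_iv\big)/S_i,
\]
whose slopes on $I$ lie in $[-2,2]$.

To evaluate $\psi_i$, let $\ell=\lceil\log i\rceil$, and set $c_{-1}=i$, $c_j=i-2^j$ for $0\leq j<\ell$, and $c_\ell=0$. Level $j\in\{0,\ldots,\ell\}$ stores an interval $H_j$ and an approximation $A_j(v)$ of $F_{c_j}(v)$ that is affine in $v$. We fix $H_\ell=I$ and $A_\ell=F_0$. Let $B_j(v)$ be the result of applying blocks $c_j+1,\ldots,c_{j-1}$, with parameter $v$, to $A_j(v)$. To \emph{rebuild} a level $j<\ell$ means to set $H_j\gets H$ and to replace $A_j$ by the chord of $B_{j+1}$ on $H$. The rules are as follows:
\begin{itemize}
\item Before the first step, rebuild levels $\ell-1,\ldots,0$ in this order.
\item Before each later step, find the largest $j<\ell$ with $|H_j|>K^{2^j}|H|$. If there is one, we say that it \emph{fires}, and we rebuild levels $j,\ldots,0$ in this order.
\item Compute $\hat\psi(v)$ from the formulas for $\varphi_i$ and $\psi_i$, with $B_0(v)$ in place of $F_i(v)$.
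\end{itemize}

\begin{proposition}\label{prop:lazy}
For heavy $i$, these values satisfy the hypothesis of Lemma \ref{lem:split} for $\psi_i$. The whole run of Algorithm \ref{alg:split} uses $O(k+\rho/\log2\rho)$ backups.
\end{proposition}

\begin{proof}
During every step we have $H\subseteq H_0\subseteq\cdots\subseteq H_\ell$, and $|H_j|\leq K^{2^j}|H|$ for $j<\ell$. Moreover, $A_j$ is the chord on $H_j$ of the current $B_{j+1}$, because level $j$ is rebuilt whenever level $j+1$ is. Define
\[
e_j=\sup_{v\in H_j}\|B_j(v)-F_{c_{j-1}}(v)\|,
\]
so that $e_\ell=0$.

For $j<\ell$, let $C_j$ be the chord of $F_{c_j}$ on $H_j$, and let $v\in H_j$. Comparing the two chords at the endpoints gives $\|A_j(v)-C_j(v)\|\leq e_{j+1}$. Concavity gives $F_{c_j}(v)\geq C_j(v)$ at every state, so (\ref{eq:chord}) yields
\[
\int|F_{c_j}(v)-C_j(v)|\,d\mu\leq S_{c_j}|H_j|/4.
\]
Apply the first bound of (\ref{eq:lip}) to $A_j(v),C_j(v)$ and the second to $C_j(v),F_{c_j}(v)$. This gives $e_j\leq e_{j+1}+NS_{c_j}|H_j|/4$. Summing and using (\ref{eq:decay}),
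\[
e_0\leq\frac{NRS_i|H|}2\sum_{j\geq0}K^{-2^j}\leq\frac{NRS_i|H|}K\leq\frac{\delta S_i|H|}8.
\]
Hence $|\hat\psi-\psi_i|\leq4e_0/S_i\leq\delta|H|/2$ on $H$.

We next count backups. Each value of $\hat\psi$ costs at most $d$. Either $d=1$ or $d\leq2k\log(2\rho)/\rho$, so by Lemma \ref{lem:split} all these values cost $O(k+\rho/\log2\rho)$. The initial rebuilding costs at most $2k$.

A firing of level $j$ costs at most $2d(c_0-c_{j+1})\leq4d\,2^j$. At its $n$-th firing we have $\lambda|I|<|H|<K^{-n2^j}|I|$, so $n<(\rho+2)/(2^j\log K)$. Since $\ell\leq\Lambda$, all firings together cost at most
\[
\frac{4d\ell(\rho+2)}{\log K}\leq\frac{4(2k/R)\Lambda(3\rho)}{\rho\Lambda/R}=24k.
\]
\end{proof}

\subsection{Design of the KiDS Algorithm}

KiDS is presented in Algorithm \ref{alg:kids}, and each pass through its loop is a \emph{round}. The interval $I$ is updated only from full sweeps, so the random choices affect the running time but not correctness. The \emph{deterministic version} takes an index of largest weight instead of a random one.

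\begin{algorithm}[t]
\caption{Kink Dynamic Search (KiDS)}\label{alg:kids}
\begin{algorithmic}[1]
\State initialize $I\gets[0,\overline J]$ and sweep at $v=0$
\While{$|I|>\epsilon$}
\State compute $S_1(I),\ldots,S_R(I)$
\If{$S_R\leq\lambda(1-\gamma)$}
\State set $z\gets$ fixed point of the chord of $\Upsilon$ on $I$
\Else
\State draw a heavy $i$ in proportion to its weight
\State set $z\gets$ output of Algorithm \ref{alg:split} for $\psi_i$
\EndIf
\State set $z^\pm\gets z\pm2\lambda|I|$ and compute $\Upsilon(z^\pm)$
\If{$\Upsilon(z^+)>z^+$} set $I\gets I\cap[z^+,\infty)$
\ElsIf{$\Upsilon(z^-)<z^-$} set $I\gets I\cap(-\infty,z^-]$
\Else{} set $I\gets I\cap[z^-,z^+]$
\EndIf
\EndWhile
\State set $v^*\gets\max I$ and sweep at $v^*$
\end{algorithmic}
\end{algorithm}

The last sweep defines a policy $\pi$. It resets at age $k$ and wherever the first term in (\ref{eq:backup}) attains the minimum, and then applies a control attaining $\Upsilon(v^*)$. Elsewhere it applies a minimizing control in (\ref{eq:backup}). We can now prove the main result.

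\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:dom} holds and $L\geq\Lambda$. Every run of KiDS terminates, and the cost $J^\pi$ of its policy satisfies
\[
J(x,t)\leq J^\pi(x,t)\leq V(x,t,v^*)\leq J(x,t)+\epsilon
\]
for all $x$ and $t=0,\ldots,k$. With $\rho=(L/\Lambda)^{1/2}$, the expected number of backups is
\[
O\big(k\sqrt{L\Lambda}+L/\log(2L/\Lambda)\big).
\]
With $\rho=(L/\Lambda)^{1/3}$, the deterministic version uses
\[
O\big(kL^{2/3}\Lambda^{1/3}+L/\log(2L/\Lambda)\big)
\]
backups.
\end{theorem}

\begin{proof}
By (\ref{eq:known}) and Proposition \ref{prop:basic}, $I$ always contains $J_0$. The chord of $\Upsilon$ on $I$ therefore has its fixed point in $I$, so $z\in I$ in every round. Each round multiplies $|I|$ by at most $\max\{4\lambda,1-2\lambda\}<1$, and so the algorithm terminates with $J_0\leq v^*\leq J_0+\epsilon$. The slope bounds give $V(\cdot,\cdot,v^*)\leq J+\epsilon$.

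Since $\Upsilon(v^*)\leq v^*$, the number $V(x,t,v^*)$ is at least the expected one-step cost of $\pi$ plus $\gamma$ times the expected value of $V(\cdot,\cdot,v^*)$ at the next state and age. Iterating this inequality and using $V(\cdot,\cdot,v^*)\geq0$ gives $J^\pi\leq V(\cdot,\cdot,v^*)$.

To count rounds, say that a round \emph{zooms} if it selects $I\cap[z^-,z^+]$. This divides $|I|$ by at least $2^\rho$, so at most $\lceil L/\rho\rceil$ rounds zoom. If $S_R\leq\lambda(1-\gamma)$, then (\ref{eq:chord}) and (\ref{eq:resid}) give $|z-J_0|\leq\lambda|I|/4$, and the round zooms. Every other round starts with
\begin{equation}\label{eq:range}
K^{-2R}\lambda(1-\gamma)\leq\Phi\leq1-\gamma^k\leq k(1-\gamma).
\end{equation}
By (\ref{eq:par}), the logarithm of the ratio of the outer bounds is
\begin{equation}\label{eq:height}
\log(k/\lambda)+2\rho\Lambda+2R\log(64NR\sqrt\rho)=O(\rho\Lambda).
\end{equation}

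Consider such a round, and let $I'$ be the new interval. For each heavy $j$, let $z_j$ be the point that Algorithm \ref{alg:split} would return for $\psi_j$. These points depend only on $I$. Suppose the chosen index $i$ has $z_i\leq J_0$ and the round does not zoom. Then $I'$ has left endpoint $z_i+2\lambda|I|$. For every heavy $j$ with $z_j\leq z_i$, the chord defining $\theta_j^-(I')$ lies in $I$ and to the right of $z_j+\lambda|I|$. Lemma \ref{lem:split} and Proposition \ref{prop:lazy} give $\theta_j^-(I')\leq\theta_j(I)+S_j(I)/4$. We also have $\theta_j^+(I')\geq\theta_j(I)-S_j(I)/2$, and hence
\begin{equation}\label{eq:cut}
S_j(I')\leq\tfrac34S_j(I).
\end{equation}
Symmetrically, if $z_i\geq J_0$ and the round does not zoom, then (\ref{eq:cut}) holds for every heavy $j$ with $z_j\geq z_i$.

One of the two groups $\{j:z_j\leq J_0\}$ and $\{j:z_j\geq J_0\}$ carries at least half of the heavy weight. By symmetry suppose it is the first, and let $z^\circ$ be a weighted median of its points. With probability at least $1/4$ we have $z^\circ\leq z_i\leq J_0$. In that event the round either zooms or achieves (\ref{eq:cut}) for indices of total weight at least $\Phi(I)/8$, which gives $\Phi(I')\leq\frac{31}{32}\Phi(I)$.

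As $\Phi$ never increases, (\ref{eq:range}) and (\ref{eq:height}) allow only $O(\rho\Lambda)$ such decreases. Given the past, every round zooms or makes such a decrease with probability at least $1/4$. The expected number of rounds is therefore $O(L/\rho+\rho\Lambda)$.

In the deterministic version, $i$ has weight at least $\Phi/R$. By (\ref{eq:cut}) with $j=i$, a round that does not zoom multiplies $\Phi$ by at most $1-1/(4R)$. Since $R=O(\rho)$, there are $O(L/\rho+\rho^2\Lambda)$ rounds.

With the stated choices of $\rho$, both counts are $O(L/\rho)$. A round consists of six sweeps and at most one run of Algorithm \ref{alg:split}. By Proposition \ref{prop:lazy}, the total is $O(kL/\rho+L/\log2\rho)$ backups, which gives both bounds.
\end{proof}

When $1\leq L<\Lambda$, bisection already uses $O(k\sqrt{L\Lambda})$ backups, and its upper endpoint has the same accuracy guarantee. For finite models, high enough accuracy gives an exact solution.

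\begin{corollary}\label{cor:exact}
Let the state and control sets be finite, and put $\Lambda=\log(2|\X|k)$. Suppose that, for an integer $D\geq2$, the discount factor, transition probabilities, and expected costs are multiples of $1/D$ in $[0,D]$. Then an optimal policy can be found with $O(k^{3/2}\sqrt{\Lambda\log D}+k\log D)$ backups in expectation.
\end{corollary}

\begin{proof}
Fix the minimizing decisions of the sweep at $J_0$. With these decisions at later ages, every alternative compared in a backup has the form $a+bv$, where $a$ and $b$ are multiples of $D^{-2k-1}$. The equation $J_0=\Upsilon(J_0)$ then shows that $J_0$ is rational with denominator at most $D^{2k+1}$. So at $v=J_0$, two alternatives are either equal or at least $D^{-4k-2}$ apart.

Take $\epsilon=D^{-4k-3}$. Passing from the sweep at $J_0$ to the sweep at $v^*$ raises each alternative by an amount in $[0,\epsilon]$. Every decision of $\pi$ is therefore minimizing at $J_0$, and the policy argument in Theorem \ref{thm:main} gives $J^\pi=J$. Finally, $\overline J\leq2D^2$, so $L=O(k\log D)$. Apply Theorem \ref{thm:main}, or bisection if $L<\Lambda$.
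\end{proof}

The corresponding count for BiDS is $O(k^2\log D)$. Parametric search \cite{megiddo}, applied one age at a time, runs a search with full sweeps for each of the $k$ ages. Its count is independent of $D$ but also quadratic in $k$.

\section{Lower Bounds for Reset Control}\label{sec:lower}

In this section, we consider algorithms that know $k$, $\gamma$, $\overline J$, $\X$, and the reset costs, and that learn the rest of the model through \emph{calls}. A call submits $t$, $v$, and any bounded measurable $f$, and receives $T_t^vf$ with the minimizing controls. All other computation is free. The task is only to estimate $J_0$ within $\epsilon=2^{-L}\overline J$.

\subsection{Construction of Hard Models}

Let $k\geq3$, $m=k-2$, $\gamma=1-1/k$, and $\eta=1/(64k^2)$. Call a function on $[-1,1]$ \emph{admissible} if it is convex, $\eta$-Lipschitz, and at most $\eta$ in absolute value.

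\begin{lemma}\label{lem:embed}
Let $y_1,\ldots,y_m$ be a Markov chain on $Y$ with initial law $P_0$ and kernels $P_1,\ldots,P_{m-1}$, where $Y$ is a point or $[0,1]$. Let $\chi_{t,y}$ be admissible and measurable in $y$, for $1\leq t\leq m$. There is a reset problem on $Y\cup\{\zeta,\zeta'\}$, with $\overline J\leq6k$ depending only on $k$, in which $J_0-2$ is the root of
\begin{equation}\label{eq:root}
z+\sum_{t=1}^m\E\chi_{t,y_t}(z)=0.
\end{equation}
A call $(t,v,f)$ can be answered from $P_tf$ (if $t<m$) and from the functions $\chi_{t,y}$ near one point $z$ determined by $f$ (if $1\leq t\leq m$).
\end{lemma}

\begin{proof}
Let $\kappa=\gamma^{2k}/k^2\in[4\eta,1/k^2]$ and $\mathcal U=[0,1]$. Resetting costs 2 on $Y$ and is free elsewhere. At age 0, the state $\zeta$ pays $g_0$ and enters $Y$ with law $P_0$. At later ages it pays 3 and stays at $\zeta$.

At an age $1\leq t\leq m$, a state $y\in Y$ pays $\gamma^{1-2t}c_{t,y}(u)$, where $c_{t,y}(u)\in[0,4\kappa]$ is chosen below. With probability $\gamma$ it moves within $Y$ according to $P_t$, where $P_m$ is the identity. With probability $u\gamma^{2(k-t)}/k$ it moves to $\zeta'$, and otherwise it moves to $\zeta$. In all remaining cases the system moves to $\zeta$ at no cost.

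For $v\in[1,3]$ and $1\leq t<k$, we have $V(\zeta,t,v)=v$ and $V(\zeta',t,v)=\gamma v$. Stage costs on $Y$ are at most $4/k^2$, so resetting on $Y$ is not optimal at these ages. Thus $V(y,k-1,v)=\gamma v$, and for $1\leq t\leq m$,
\begin{multline*}
V(y,t,v)=\gamma^2\big(P_tV(\cdot,t+1,v)\big)(y)+\gamma v/k\\
-\gamma^{1-2t}G_{t,y}(v),
\end{multline*}
where $G_{t,y}(v)=\max_u[\kappa uv-c_{t,y}(u)]$. Unrolling gives
\[
\Upsilon(v)=g_0+\beta_0v-\textstyle\sum_t\E G_{t,y_t}(v).
\]
Here $\beta_0\in[0,\gamma]$ is the expected discount at the first reset when $u\equiv0$, and it depends only on $k$.

Put $A=1-\beta_0+m\kappa/2\in[1/k,2]$ and $g_0=2A-2m\kappa\in[0,4]$. The function $\tilde G(v)=\kappa v/2-2\kappa+A\chi_{t,y}(v-2)$ is convex on $[1,3]$ with slopes in $[0,\kappa]$. Choose
\[
c_{t,y}(u)=\max_{v\in[1,3]}[\kappa uv-\tilde G(v)],
\]
which lies in $[0,4\kappa]$ because $A\eta\leq\kappa/2$. By conjugate duality, $G_{t,y}=\tilde G$ on $[1,3]$, and $G_{t,y}$ continues with slope 0 to the left and slope $\kappa$ to the right. So on $[1,3]$, $v-\Upsilon(v)$ equals $A$ times the left side of (\ref{eq:root}) at $z=v-2$. That side has a unique root in $[-1,1]$ since $m\eta<1$. Also $\overline J=k(g_0+2\gamma)\leq6k$.

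In a call at an age $1\leq t\leq m$, the minimization over $u$ is the problem defining $G_{t,y}(v')$, where $v'=k(f(\zeta)-f(\zeta'))$. Its value and solutions are determined by $G_{t,y}$ near $v'$. We may therefore take $z$ to be the projection of $v'-2$ onto $[-1,1]$.
\end{proof}

We also need a family of functions whose roots can be learned only one scale at a time.

\begin{lemma}\label{lem:nest}
Let $n\geq1$ and $Q=10kn$. The complete $Q$-ary tree of depth $n$ admits closed intervals $Z_c$ at its nodes and admissible functions $\chi^c$ at its leaves such that:
\begin{enumerate}
\item the intervals of the children of $c$ are disjoint subsets of $Z_c$;
\item the functions of all leaves below $c$ agree outside $Z_c$;
\item the roots of $z+\chi^c(z)$ for distinct leaves are at least $2^{-O(n\log(kn))}$ apart.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e_j=\frac\eta4\big(\frac{\eta}{100nQ}\big)^j$ and $\eta_j=\frac\eta2\big(1-\frac j{2n}\big)$. The top node has center 0. A node $c$ of depth $j$ with center $p_c$ has children with centers $p_c+ie_j/(4Q)$ for $i=1,\ldots,Q$. Let $Z_c$ have center $p_c$ and radius $8ne_j/\eta$. The children then have radius $0.08e_j/Q$, which gives the first property.

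Let $W_c(z)=\eta_j|z-p_c|-p_c-e_j$. For a leaf, let $\chi^c$ be the maximum of these functions along its path. It is admissible, with values in $[-\eta/4,\eta/2]$. For a child $c'$ of a node $c$ of depth $j$,
\[
W_{c'}(z)-W_c(z)\leq2e_j-\eta|z-p_c|/(4n).
\]
This is negative outside $Z_c$, and the second property follows by nesting.

The increasing function $z+W_c(z)$ has root $p_c+e_j/(1+\eta_j)$, and these roots decrease along each path. For a leaf, the root of $z+\chi^c(z)$ is thus $p_c+e_n/(1+\eta_n)$. The centers of distinct leaves are at least $e_n$ apart, which gives the third property.
\end{proof}

\subsection{Number of Backups Required}

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following hold for $k\geq3$, $L\geq C\log^2k$, and $\gamma=1-1/k$.
\begin{enumerate}
\item[(a)] An algorithm that succeeds with probability at least $2/3$ on every three-state model with $\mathcal U=[0,1]$ makes $\Omega(k\sqrt L+L/\log L)$ calls in expectation on some such model.
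\item[(b)] A deterministic algorithm that succeeds on every model with measurable data, without Assumption \ref{as:dom}, makes $\Omega(kL/\log(kL))$ calls on some model.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we use Lemma \ref{lem:embed} with $Y$ a single point, and we treat the two terms separately.

\emph{The term $k\sqrt L$.} Let $\nu_j=\eta4^{-j}/16$, $a_0=1/4$, and $a_{j+1}=a_j\nu_j/(8m)$. In the binary tree of depth $n$, give the top node center 0, and give the children of a node $c$ of depth $|c|=j$ the centers $p_c\pm4a_{j+1}$. The closed intervals of radius $2a_{j+1}$ around these two centers are disjoint and lie within distance $a_j$ of $p_c$.

Let $\Gamma$ be the increasing convex piecewise linear function with $\Gamma(0)=0$ and leftmost slope 1, whose slope jumps by $\nu_j$ where its value is $p_c\pm a_j$ or $p_c\pm2a_j$, for each $c$ with $|c|=j<n$. This prescription specifies the derivative of $\Gamma^{-1}$, so $\Gamma$ exists. The jumps total at most $\sum_j4\cdot2^j\nu_j\leq\eta/2$. Let $M_c$ be the continuous function that equals 1 where $|\Gamma-p_c|\leq a_j$, equals 0 where $|\Gamma-p_c|\geq2a_j$, and is affine on the two remaining intervals. Those intervals have length at least $a_j/2$.

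Give each internal node an age $t_c\in\{1,\ldots,m\}$ and a sign $\sigma_c\in\{\pm1\}$, all independent and uniform. Set
\[
\chi_t(z)=\frac{\Gamma(z)-z}m-\sum_{c:\,t_c=t}4\sigma_ca_{|c|+1}M_c(z).
\]
The term of a node of depth $j$ has values and slopes of magnitude at most $8a_{j+1}/a_j=\nu_j/m$. Its slope changes by at most this amount at each breakpoint, where the slope of $\Gamma/m$ jumps by $\nu_j/m$. So $\chi_t$ is convex. Nodes of equal depth have disjoint supports and $\sum_j\nu_j\leq\eta/12$, so $\chi_t$ is admissible.

Following the signs from the top node defines the \emph{true path} $c_0,\ldots,c_n$. At $z=\Gamma^{-1}(p_{c_n})$, we have $M_c(z)=1$ for $c=c_0,\ldots,c_{n-1}$ and $M_c(z)=0$ for all other $c$. This point is therefore the root of (\ref{eq:root}). Distinct leaves give roots at least $2a_n$ apart, and $\log(1/a_n)\leq n^2+O(n\log k)$. Take $n=\lfloor\sqrt L/2\rfloor$. For large $C$ we have $\epsilon\leq6k2^{-L}<a_n$, so a correct answer identifies $c_n$.

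The nodes whose supports contain a given point lie on one path. For a call at age $t$, we may therefore tell the algorithm, for each node $c$ on a path determined by the call, whether $t_c=t$, and if so \emph{reveal} $\sigma_c$. This determines the answer to the call. Say that the call \emph{tests} the previously unrevealed nodes on its path. Given the past, the unrevealed signs are independent and uniform. The $i$-th tested node from the top is thus on the true path with probability at most $2^{1-i}$. So the expected total number of tests of true nodes is at most twice the expected number of calls.

Now fix $j<n$. Flipping $\sigma_{c_j}$ preserves the distribution and changes $c_n$. If $c_j$ is never revealed, then the flip leaves the run unchanged, and one of the two runs fails. Since failure has probability at most $1/3$, the node $c_j$ is revealed with probability at least $1/3$.

Next condition on the algorithm's random choices and on all labels except $t_{c_j}$. Until $c_j$ is revealed, the ages at which it is tested follow a fixed sequence. It is thus revealed within $m/6$ tests with probability at most $1/6$. Consequently $c_j$ is tested more than $m/6$ times with probability at least $1/6$. Summing over $j$ shows that the expected number of calls is at least $nm/72=\Omega(k\sqrt L)$.

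\emph{The term $L/\log L$.} In Lemma \ref{lem:nest}, choose $n=\Theta(L/\log(kL))$ so that the roots are more than $2\epsilon$ apart. Take a uniformly random path $c_0,\ldots,c_n$, and set $\chi_1=\chi^{c_n}$ and $\chi_t=0$ for $t>1$. Fix the algorithm's random choices.

If the point of the $i$-th call is outside $Z_{c_i}$ for every $i<j$, then the $j$-th call depends only on $c_{j-1}$. Its point is then in $Z_{c_j}$ with probability at most $1/Q$. Likewise, an output given after fewer than $n$ calls that all miss depends only on $c_{n-1}$, and is correct with probability at most $1/Q$. Success with fewer than $n$ calls thus has probability at most $n/Q\leq1/10$, and the expected number of calls is at least $n/2$. This is $\Omega(L/\log L)$ when $k\leq\sqrt L$. Otherwise $k\sqrt L\geq L$, and the first bound suffices. This proves (a).

\emph{Part (b).} Keep this tree and this $n$. Let $Y=[0,1]$ and $\chi_{t,y}=0$ for $t<m$. We use the following consequence of Lyapunov's convexity theorem \cite[Theorem 5.5]{rudin}: given finitely many bounded measurable functions on a set of positive Lebesgue measure in $Y$, the set can be split into $Q$ parts of equal measure so that each function has the same mean on all parts.

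An adversary maintains subtrees $\T_1\subseteq\cdots\subseteq\T_m$, each initially the top node alone, and partitions of $Y$ into sets $Y_{t,c}$ indexed by the leaves $c$ of $\T_t$. To \emph{expand} such a leaf, it adds all $Q$ children and splits $Y_{t,c}$ as above, preserving the means of all functions submitted so far at age $t-1$. It also keeps a marked node $c^*$, initially the top node. It answers calls as follows:
\begin{itemize}
\item At age $m$, with point $z$, it expands leaves $c$ of $\T_m$ with $|c|<n$ and $z\in Z_c$ until none remain. On $Y_{m,c}$ it answers with any $\chi^{c'}$ for $c'$ at or below $c$. These functions agree near $z$.
\item At an age $1\leq t<m$, it expands $\T_t$ until it equals $\T_{t+1}$. On $Y_{t,c}$ it sets $P_tf$ to the mean of $f$ over $Y_{t+1,c}$.
\item At age 0, if $c^*$ is not a leaf of $\T_1$, it moves the mark to a child that is a leaf of $\T_m$. It then sets $P_0f$ to the mean of $f$ over $Y_{1,c^*}$.
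\end{itemize}
Suppose the algorithm makes fewer than $(k-1)n<Q$ calls. Each call expands at most one node of $\T_m$ at each depth, so the child required in the last rule exists. Initially and after each move, $c^*$ is a leaf of every subtree. The next move therefore requires calls at ages $m,m-1,\ldots,0$ in this order, which is $k-1$ calls. Hence $|c^*|<n$ at the end.

Now expand all subtrees fully. For each leaf $c$, put $\chi_{m,y}=\chi^c$ on $Y_{m,c}$. For $1\leq t<m$ and $y\in Y_{t,c}$, let $P_t(y,\cdot)$ be uniform on $Y_{t+1,c}$. Let $P_0$ be uniform on $Y_{1,c'}$, for any leaf $c'$ below $c^*$. Because expansions preserve means, every choice of $c'$ reproduces all the answers. Equation (\ref{eq:root}) becomes $z+\chi^{c'}(z)=0$, so two choices of $c'$ give values of $J_0$ more than $2\epsilon$ apart. The algorithm fails on one of them.
\end{proof}

In the range of Theorem \ref{thm:lower} and for $N=3$, the bound (\ref{eq:main}) is $O(k\sqrt{L\log k}+L/\log L)$. It thus matches part (a) within a factor $O(\sqrt{\log k})$. Part (b) shows that the deterministic bound of Theorem \ref{thm:main} fails for general measurable models. The costs used there are not continuous in the state.

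\section{Conclusion}

In this paper, we studied how many exact backups are needed to solve a reset control problem to $L$ bits. For dominated transitions and $L\geq\Lambda$, the KiDS algorithm replaces the $kL$ backups of BiDS by an expected $O(k\sqrt{L\Lambda}+L/\log(2L/\Lambda))$, and it returns an $\epsilon$-optimal policy. A lower bound on three-state models shows that the power of $L$ in the first term is optimal. These results are asymptotic, and we make no claim of a practical gain at short horizons or low accuracy. It remains open whether the factor $\sqrt\Lambda$ can be reduced, whether a deterministic algorithm can attain the square root, and whether randomization helps without dominated transitions.

\begin{thebibliography}{99}
\bibitem{mintz} Y. Mintz, Z.-J. M. Shen, and A. Aswani, ``Local water storage control for the developing world,'' arXiv:1703.07528, 2017.
\bibitem{lee} Y. Lee, Y. Mintz, A. Aswani, Z.-J. M. Shen, and C. Yang, ``Optimal policy for inventory management with periodic and controlled resets,'' arXiv:2209.03571, 2022.
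\bibitem{auger} D. Auger, P. Coucheney, and Y. Strozecki, ``Finding optimal strategies of almost acyclic simple stochastic games,'' arXiv:1402.0471, 2014.
\bibitem{dinkelbach} W. Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Science}, vol. 13, no. 7, 1967.
\bibitem{radzik} T. Radzik, ``Newton's method for fractional combinatorial optimization,'' in \emph{Proc. IEEE FOCS}, 1992.
\bibitem{wang} J. Wang, H. Chen, and Y. Xia, ``Minimax-optimal root finding for monotone concave functions,'' arXiv:2612.46638.
\bibitem{megiddo} N. Megiddo, ``Combinatorial optimization with rational objective functions,'' \emph{Mathematics of Operations Research}, vol. 4, no. 4, 1979.
\bibitem{hoare} C. A. R. Hoare, ``Algorithm 65: Find,'' \emph{Communications of the ACM}, vol. 4, no. 7, 1961.
\bibitem{matousek} J. Matou\v{s}ek, ``Randomized optimal algorithm for slope selection,'' \emph{Information Processing Letters}, vol. 39, no. 4, 1991.
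\bibitem{fischer} M. J. Fischer and L. J. Stockmeyer, ``Fast on-line integer multiplication,'' \emph{Journal of Computer and System Sciences}, vol. 9, no. 3, 1974.
\bibitem{braun} G. Braun, C. Guzm\'an, and S. Pokutta, ``Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory,'' arXiv:1407.5144, 2014.
\bibitem{woodworth} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' arXiv:1605.08003, 2016.
\bibitem{rudin} W. Rudin, \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.
\end{thebibliography}

\end{document}
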